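# Two Submatrices Determine the Regret of Adversarial Online Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online collaborative filtering when users arrive in adversarial order and no item may be recommended twice to the same user. We determine the minimax regret for every finite latent model of preferences, with or without adversarial perturbation. A latent model is a known table stating which user types like which item types; the types of the $M$ users and $N$ items are hidden. Let $\mu$ be the order of the largest identity submatrix of the table, and $\tau$ the order of its largest triangular submatrix with unit diagonal. If up to $\Delta$ preferences are flipped arbitrarily, the minimax regret is
$$M\min\{\mu,\sqrt N\}+N\min\{\tau,\sqrt M\}+\Delta,$$
provided $\mu\ge2$, up to a factor polylogarithmic in $M$, $N$ and the number of types. Thus users and items are priced by different parameters, and neither cluster structure nor low rank is needed for nearly linear regret. The algorithm rests on an online form of the graph container method.

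**Keywords:** Online learning, collaborative filtering, no-repetition constraint, minimax regret, graph containers.

## 1 Introduction

A service that recommends books or films gains nothing from showing a customer the same title again. It must keep finding new items that the customer likes, and it hears only about the items it shows. Collaborative filtering makes this feasible by transferring what is learned from one user to others.

Pasteris, Vitale, Herbster, Gentile and Panisson (2023) formalized this task with an arbitrary sequence of users. For a preference matrix with $C$ distinct rows and $D$ distinct columns, their algorithm ORCA has regret $O(\min\{C,D\}(M+N))$, and they proved a matching worst-case lower bound. They asked for an extension to low rank, and for a way to exploit similarity among users when the matrix is perturbed.

Both questions are instances of a broader one: *which structure makes recommendation without repetition easy, and what does a given structure cost?* Counting clusters does not answer it. If tastes depend on even three numerical attributes, all rows and columns may be distinct. Counting parameters does not answer it either. For $M=N=n$, we will see three-parameter models with regret about $n$ and others with regret about $n^{3/2}$.

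**Our contributions.** We answer this question for all finite latent models, with upper and lower bounds that match for each individual model up to polylogarithmic factors (Theorem 2). Each user costs the order of the largest identity submatrix of the model, capped at $\sqrt N$. Each item costs the order of the largest triangular submatrix, capped at $\sqrt M$. Each perturbed entry costs one. The algorithms need neither the horizon nor the amount of perturbation, and the environment may adapt the user sequence to their behavior. The result is information-theoretic: the algorithms are explicit but not efficient.

**Discussion and related work.** The protocol and the regret are those of Pasteris et al. (2023), and two of our lower bounds adapt their constructions. Other analyses of the no-repetition constraint use random or simultaneous arrivals, together with clusters (Ariu et al., 2020; Bresler and Karzand, 2021; Pal et al., 2023; Karzand and Bresler, 2025) or small doubling dimension (Bresler, Shah and Voloch, 2016). Bresler and Karzand also propose moving to more flexible preference models. Low-rank bandits with noisy rewards (Jain and Pal, 2023; Jedra et al., 2024) allow repetitions.

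The two parameters are not new. They are the co-matching and semi-ladder indices of the dislike relation (Fabiański et al., 2019). They are also one-sided relatives of the star number (Hanneke and Yang, 2015) and the eluder dimension (Russo and Van Roy, 2013). One-sided parameters likewise govern apple tasting (Helmbold, Littlestone and Long, 2000; Raman et al., 2024; Devale, Phillips and Ramaswami, 2026). In those learning problems the instances are known and one hypothesis is hidden. Here both sides are hidden, and the star number of the class of whole matrices is $MN$ already at rank one.

We borrow weighted majority (Littlestone and Warmuth, 1994), experts that may abstain (Freund et al., 1997), and random nets (Haussler and Welzl, 1987). The idea that a short fingerprint confines a sparse object to a small container is due to Kleitman and Winston (1982); see also Balogh, Morris and Samotij (2015) and Saxton and Thomason (2015).

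## 2 Preliminaries, Learning Tasks, and Overview of Results

**The basic problem.** A matrix $L\in\{0,1\}^{M\times N}$ is fixed in advance and hidden. User $i$ *likes* item $j$ if $L_{ij}=1$. On trial $t$:

1. The environment names a user $i_t$ whose set $\mathcal R_t$ of unrecommended items is nonempty.
2. Learner recommends some $j_t\in\mathcal R_t$.
3. Learner observes $L_{i_tj_t}$. A zero is a *mistake*.

The environment chooses the users and the stopping time adaptively. There are at most $MN$ trials. If user $i$ arrives $\omega_i$ times and likes $\xi_i$ items, an oracle that knows $L$ collects $\min\{\omega_i,\xi_i\}$ likes. The regret is Learner's total shortfall, which equals
$$R=\sum_{i=1}^M\min\{\text{mistakes made on } i,\ \text{liked items never recommended to } i\}.\tag{1}$$

**Latent models and perturbations.** A *model* is a function $f:\mathcal U\times\mathcal V\to\{0,1\}$ on finite sets of user types and item types. It is known to Learner. Let $\mathcal H$ be the class of matrices $L^*_{ij}=f(u_i,v_j)$ over all assignments of types. We assume that $L$ differs from some $L^*\in\mathcal H$ in at most $\Delta$ entries, called *perturbed*. We fix this $L^*$ and its *true types* $u_i,v_j$, and call $j$ a *model like* of $i$ if $L^*_{ij}=1$. Let $R^*(f,M,N,\Delta)$ be the minimax expected regret.

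**Definition 1.** Types $x_1,\dots,x_k\in\mathcal U$ and $y_1,\dots,y_k\in\mathcal V$ form a *triangle* of order $k$ if $f(x_c,y_c)=1$ for all $c$, and $f(x_c,y_d)=0$ for all $c<d$. They form an *identity* if also $f(x_c,y_d)=0$ for all $c>d$. Let $\tau$ and $\mu$ be the largest orders of a triangle and of an identity, so that $\mu\le\tau$.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that, for every model with $\mu\ge2$, all $M,N\ge4$ and every integer $0\le\Delta\le MN$,*
$$c_1\Phi\le R^*(f,M,N,\Delta)\le\big(\log(MN|\mathcal U||\mathcal V|)\big)^{c_2}\,\Phi,$$
*where*
$$\Phi=M\min\{\mu,\sqrt N\}+N\min\{\tau,\sqrt M\}+\Delta .$$
*The upper bound is attained without knowledge of $\Delta$.*

The condition $\mu\ge2$ excludes only models in which one ranking of the items is optimal for everybody.

**Examples.** Fix $r\ge3$, put $n=M+N$, and let types be integer vectors in $[-n^2,n^2]^r$.

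| $u$ likes $v$ when | $\mu$ | $\tau$ | $R^*$, up to powers of $\log n$ |
|---|---|---|---|
| $\langle u,v\rangle\ne0$ | $r$ | $r$ | $M+N+\Delta$ |
| $v_k\ge u_k$ for some $k$ | $r$ | $\ge n$ | $M+N\sqrt M+\Delta$ |
| $v_k\ge u_k$ for all $k$ | $\ge n$ | $\ge n$ | $M\sqrt N+N\sqrt M+\Delta$ |
| $\langle u,v\rangle\ge0$ | $\ge n$ | $\ge n$ | $M\sqrt N+N\sqrt M+\Delta$ |

In the first row, a triangle forces linear independence. In the second, one coordinate cannot witness two diagonal entries of an identity, while $x_c=y_c=(-c,\dots,-c)$ is a triangle. The last two rows contain the identities $x_c=y_c=(c,-c,0,\dots)$ and $x_c=(-c^2,2c,-1,0,\dots)$, $y_c=(1,c,c^2,0,\dots)$. In all four models $\min\{C,D\}$ can equal $\min\{M,N\}$, so a bound in terms of clusters is vacuous.

The inner product on $\mathbb F_2^r$ is another model, with $\mu=\tau=r$. It contains every binary matrix of real rank at most $r$, and hence every matrix with $r$ user clusters. Perturbations of such matrices therefore have regret $(r\log MN)^{O(1)}(M+N+\Delta)$. This answers the two questions of Pasteris et al. quoted above, though not with the best power of $r$.

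**Conventions.** *Dyadic* means belonging to $\{1,2,4,\dots\}$. Let $\bar N$ be the least dyadic number that is at least $N$. Let $b$ be the least dyadic number that is at least $b_0+\log_2(MN|\mathcal U||\mathcal V|)$, where $b_0$ is a large absolute constant. Then $\ln|\mathcal H|\le b(M+N)$, and there are at most $b$ dyadic numbers up to $4\bar N$. The notation $\tilde O$ hides a fixed power of $b$.

## 3 The Case of Large Identities

When $\mu>\sqrt{\min\{M,N\}}$, uniform exploration is already optimal. We treat this case first because its framework is reused in Section 4. The argument follows the apple tasting reduction of Helmbold et al. (2000).

### 3.1 The Recommendation Algorithm PROBE

**The master.** The master has a parameter $\nu\ge2$ and keeps a weight, initially $1$, on each matrix of $\mathcal H$.

- Suppose that, for some $j\in\mathcal R_t$, the matrices with a one at $(i_t,j)$ carry at least half the weight. Then $t$ is an *exploitation* trial and $j$ is recommended. After a mistake, the weights of those matrices are multiplied by $1-1/\nu$.
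- Otherwise $t$ is an *exploration* trial and a subroutine picks the item. If the item is liked, the subroutine may *report* it. The master then halves the weight of every matrix with a zero in that entry.

**Epochs.** The exploration trials of each user are cut into consecutive *epochs* with dyadic labels $m=m_0,2m_0,4m_0,\dots$. Epoch $m$ has at most $\rho m/2$ trials, for a parameter $\rho$.

**The subroutine.** PROBE takes $\rho=2$, and $m_0$ is the least dyadic number that is at least $N/\nu$. Epoch $m$ has $m$ trials. In each of them, every item of $\mathcal R_t$ is selected with probability $1/(\nu m)$, and is reported if liked. With the remaining probability an arbitrary item is recommended and not reported.

### 3.2 Analysis

A user *survives* epoch $m$ if it completes the epoch and then still has at least $\rho m$ unrecommended model likes. Let $M_m$ be the number of survivors, and let $s_i$ be the first epoch that user $i$ does not survive. Surviving an epoch implies surviving all earlier ones, so
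$$\Psi:=\sum_i s_i=m_0M+\sum_m mM_m .\tag{2}$$
Let $X$ count the mistakes in exploitation trials, $H$ the reports, and $H'$ the reports of perturbed entries.

**Lemma 3.** *For any subroutine,*
$$X/2+\nu H/4\le\nu\ln|\mathcal H|+2\Delta+\nu H'\qquad\text{and}\qquad R\le X+\Delta+\rho\Psi .$$

**Proof.** The final total weight is at most $|\mathcal H|(1-\frac1{2\nu})^X(3/4)^H$. No entry is observed twice, so the final weight of $L^*$ is at least $(1-1/\nu)^\Delta2^{-H'}$. Taking logarithms gives the first inequality.

If user $i$ does not complete epoch $s_i$, it has fewer than $\rho s_i$ exploration trials. If it does, it misses fewer than $\rho s_i$ model likes. The second inequality now follows from (1). ∎

**Theorem 4.** *PROBE has expected regret $O(\nu\ln|\mathcal H|+MN/\nu+M+\Delta\log N)$.*

**Proof.** Only $O(\log N)$ epoch labels occur. In each epoch a perturbed entry is reported with probability at most $1/\nu$, so $\nu\,\mathbb EH'=O(\Delta\log N)$.

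At most $\Delta/m$ users have $m$ or more perturbed entries. Any other survivor of epoch $m$ has at least $m$ unrecommended liked items on each of its $m$ trials. A trial of epoch $m$ with that many liked items produces a report with probability at least $1/\nu$. Hence $\sum_m m\,\mathbb EM_m\le\nu\,\mathbb EH+O(\Delta\log N)$. Apply (2) and Lemma 3. ∎

## 4 The General Case

We now want each report to cost $\tilde O(\mu)$ trials, even when the likes that the master fails to predict are very sparse. We achieve this by repeatedly halving the set of candidate items while retaining most of the likes.

Suppose that the candidate sets have size $K$ and contain about $g$ likes. Random probing finds a like once in $K/g$ trials. But the candidate sets are almost entirely disliked, so a few of them constrain the item types strongly. These few sets define a halving rule whose description length is proportional to $g/K$. The two factors cancel, and the cost of learning the rule does not depend on $K$.

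Two obstacles remain. This argument costs $\mu\tau$ per item rather than $\tau$. Moreover, trials with far more than $g$ likes can drown out the others. We overcome both by first finding *all* likes of the user in small random sets of *anchor* items.

### 4.1 The Recommendation Algorithm BALEEN

BALEEN uses the master and epochs of Section 3, with
$$\nu=2b^{18}\mu,\qquad\rho=b^6,\qquad\theta=b^{-9},\qquad K_g=b^{16}\mu g .$$
The first epoch label $m_0$ is the least dyadic number that is at least $b^2\nu$.

Its building block is a *sieve of capacity $K$*. On trial $t$, a sieve receives a set $A_t$ of at most $K$ items and keeps at most $K/2$ of them. We put $A_t=\emptyset$ when the sieve is not used. A sieve is a vote among experts, which we define first.

**Sketches.** Let $Z(u)=\{v\in\mathcal V:f(u,v)=0\}$. A *sketch* $\sigma$ lists a user type $w_s$ for each trial $s$ in a set $F\subseteq[MN]$, and an item type $\tilde v_j$ for each item $j$ in a set $Q$. It defines
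$$Y_{j,t}=\begin{cases}\{\tilde v_j\}&\text{if } j\in Q,\\ \bigcap\{Z(w_s):s\in F,\ s\le t,\ j\in A_s\}&\text{otherwise,}\end{cases}$$
where an empty intersection is $\mathcal V$, and
$$P^\sigma_t(u)=\{j\in A_t:Y_{j,t}\not\subseteq Z(u)\}.$$
Thus $Y_{j,t}$ holds the types that the sketch still allows for item $j$, and $P^\sigma_t(u)$ holds the candidates that type $u$ might like.

**Decoders and tests.** A *decoder* lists a type for each item in a set $W$. On trial $t$ it returns a user type $\hat u_t$. This is the first type in $\mathcal U$ that, according to the listed types, likes exactly those items of $W$ which $i_t$ has been seen to like. If there is none, it returns a fixed default.

A *test* is a decoder together with listed types for a second set $W'$. It *fires* if, according to these types, $\hat u_t$ likes more than $b^2/2$ items of $W'\cap A_t$.

**Experts.** An *expert* $e$ consists of at most $b^2$ tests, at most $b$ *blind* sketches, and at most one *informed* sketch with a decoder of its own. It is *awake* when none of its tests fires. Put $\kappa=\theta K/(4b\mu)$. The *container* $C_t$ of the expert is the union of:

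- all sets $P_t^\sigma(u)$ of size at most $\kappa$, where $\sigma$ is one of its blind sketches and $u\in\mathcal U$;
- the set $P^\sigma_t(\hat u_t)$ of its informed sketch, if that set has size at most $\theta K/4$.

Lemma 7(a) below gives $|C_t|\le b\mu\kappa+\theta K/4=\theta K/2$.

Let $|e|$ be the total length of the lists of $e$. There are finitely many experts, and a prefix code gives a probability distribution $\pi_0$ on them with $\ln(1/\pi_0(e))=O(b^2(1+|e|))$.

**Sieves.** A sieve keeps weights on the experts, initially $\pi_0$. It *keeps* an item of $A_t$ if the awake experts whose containers include it carry at least a fraction $\theta$ of the awake weight. It *drops* the other items. Experts without tests are always awake, so the vote is well defined. At most $K/2$ items are kept.

An *update* at a dropped item doubles the weight of each awake expert whose container includes that item. It then rescales all awake weights to restore their total.

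**Anchors and blocks.** Give each item an independent uniform mark in $(0,1]$. For dyadic $a\le\bar N$, let $S_a$ be the set of items with mark at most $1/a$. Thus $S_1=[N]$. Put $S_{2\bar N}=\emptyset$.

An epoch $m\le N$ consists of the *anchor blocks* $a=\bar N,\bar N/2,\dots,m$, in this order, followed by the *main block* $a=1$. Each block has $m$ trials. An epoch $m>N$ has $m$ trials, in which recommendations are arbitrary. It can never be completed.

Block $a$ of epoch $m$ has one *chain* for each dyadic $g\le N$, restricted to $g\ge\rho m$ in the main block. Chain $g$ has one sieve for each capacity $K\in\{2K_g,4K_g,\dots\}$ with $K<2|S_a|$, arranged by decreasing capacity. A chain may be empty. The sieves are shared by all users.

> **BALEEN: an exploration trial in block $a$ of epoch $m$.**
>
> 1. If $i_t$ is *frozen*, recommend any available item and end the trial. Otherwise the trial is *live*.
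> 2. Pass $\mathcal R_t\cap S_a$ through every chain. If chain $g$ drops item $j$, let $K(g,j)$ be the capacity of the sieve that drops it. Otherwise $j$ is a *finalist* of chain $g$, and $K(g,j)=K_g$.
> 3. Draw at most one pair $(g,j)$, each with probability $1/(b^2K(g,j))$, and recommend $j$. If no pair is drawn, recommend any available item and end the trial.
> 4. If $j$ is liked and chain $g$ dropped it, update the sieve that did so.
> 5. If $j$ is liked and is a finalist of chain $g$, report it. Then, with probability $b^2\nu/m$, freeze $i_t$ for the rest of its epoch.

There are at most $b$ chains, each with at most $b$ values of $K(g,j)$, and a value $K$ is taken by at most $K$ items. So the probabilities in Step 3 sum to at most one.

### 4.2 Analysis

**Theorem 5.** *For every model with $\mu\ge2$, BALEEN has expected regret*
$$\tilde O\big(\mu(M+N)+N\min\{\tau,\sqrt M\}+\Delta\big).$$

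**Proof sketch.** The full proof is in Appendix A.1. Each sieve competes with an expert chosen in hindsight. We construct a short expert that sleeps when the likes are too dense, and otherwise contains nearly all of them. As a result, block $a$ loses too many likes on only about $\mu\tau|S_a|$ trials, and the main block on only about $\tau N$ trials. On the other relevant trials a report occurs with probability at least $1/\nu$, and Lemma 3 pays for these.

A user who leaves an anchor block with an undiscovered like can mislead later blocks. Sparser blocks have fewer such users, while each of them can do more damage. These effects balance, and the small factor $\theta$ closes the resulting recursion. ∎

The matching lower bound is proved in Appendix A.2.

**Theorem 6.** *Under the hypotheses of Theorem 2, every algorithm has expected regret $\Omega(\Phi)$ on some instance with a fixed user sequence.*

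**Proof of Theorem 2.** If $\mu\le\sqrt{\min\{M,N\}}$, the bound of Theorem 5 is $\tilde O(\Phi)$, because $\mu\le\tau$. Otherwise run PROBE with $\nu=\sqrt{\min\{M,N\}}$. Its regret is $\tilde O(\nu(M+N)+\Delta)$, and $\nu(M+N)+\Delta\le\Phi$. Theorem 6 gives the other direction. ∎

## 5 Conclusions and Limitations

Two submatrices of a latent model determine the cost of recommending without repetition under adversarial arrivals. When $M=N=n$ and there are at most $2^{\operatorname{polylog}n}$ types, the minimax regret is $n\min\{\tau,\sqrt n\}+\Delta$ up to powers of $\log n$.

Some dependence on the number of types is unavoidable. Take a projective plane with $n$ points. Consider all $n\times n$ binary matrices whose zeros are confined to its point–line incidences. Place all of them along the diagonal of one table, with ones elsewhere. This table has no $2\times2$ block of zeros, so $\tau\le3$. Now let each user dislike a random half of its $\Theta(\sqrt n)$ incident items, and arrive once for each item it likes. Any algorithm must guess $\Omega(\sqrt n)$ incident items per user, so the regret is $\Omega(n^{3/2})$.

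Our algorithms take exponential time, and the exponent $c_2$ is large. The theorem concerns a static inventory and the worst horizon. Since $\Delta$ counts flips in the whole matrix, the theorem says nothing useful about random noise at a constant rate. We also leave graded feedback and side information open.

## Appendix A Proofs

### A.1 Proof of Theorem 5

#### Sketches

For a user type $u$, write $A_t(u)=\{j\in A_t:f(u,v_j)=1\}$. The next lemma is the only place where the definitions of $\mu$ and $\tau$ are used. Part (a) is a form of the Helly property in Fabiański et al. (2019).

**Lemma 7.** *Let all the sets $A_t$ lie in a set of $n$ items.*

*(a) For any $\sigma$ and $t$, any union of sets $P^\sigma_t(u)$ equals the union of at most $\mu$ of them.*

*(b) Let $G$ be a set of trials, let $(w_t)_{t\in G}$ be user types, and let $k>0$. There is $F\subseteq G$ with $|F|\le\tau n/k$ and the following property. Put $B=\bigcup_{s\in F}A_s(w_s)$. For any set of items $Q$, the sketch $\sigma$ that lists the $w_s$ on $F$ and the true types on $Q$ satisfies, for all $t\in G$,*
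$$A_t(w_t)\setminus(B\setminus Q)\subseteq P_t^\sigma(w_t),\qquad|P^\sigma_t(w_t)|\le k+|A_t(w_t)\cap Q|.$$

**Proof.** (a) Take a minimal subfamily $P_t^\sigma(x_1),\dots,P_t^\sigma(x_r)$ with the same union. Each member $P^\sigma_t(x_c)$ has an item $j_c$ that lies in no other member. Choose $y_c\in Y_{j_c,t}\setminus Z(x_c)$. For $d\ne c$ we have $Y_{j_c,t}\subseteq Z(x_d)$, so $f(x_d,y_c)=0$. This is an identity, and hence $r\le\mu$.

(b) Start with $F=Q=\emptyset$ and scan $G$ in order. Add $t$ to $F$ whenever the current sketch has $|P^\sigma_t(w_t)|>k$. This makes $P^\sigma_t(w_t)$ empty and does not affect earlier trials. It also strictly shrinks the set of allowed types of more than $k$ items.

Suppose the allowed set of one item shrinks $r$ times, through user types $x_1,\dots,x_r$. Let $y_c$ be a type removed at the $c$-th step. Then $f(x_c,y_c)=1$. For $c<d$, the type $y_d$ survived the $c$-th step, so $f(x_c,y_d)=0$. Hence $r\le\tau$, and $|F|\le\tau n/k$.

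An item $j\notin B$ has $v_j\in Y_{j,t}$ for all $t$. So it belongs to $P^\sigma_t(w_t)$ whenever it belongs to $A_t(w_t)$. Finally, listing true types on $Q$ changes nothing outside $Q$, and gives $P^\sigma_t(w_t)\cap Q=A_t(w_t)\cap Q$. ∎

#### Anchors

Types $u,u'$ *agree* on item $j$ if $f(u,v_j)=f(u',v_j)$. The next lemma holds for all sets $D$ at once. This matters because the sets we use depend on the anchors.

**Lemma 8.** *With probability at least $1-2^{-b}$, the following statements hold.*

*(a) $|S_a|\le12bN/a$ for all dyadic $a\le\bar N$.*

*(b) For all dyadic $a<a'\le\bar N$, all $D\subseteq S_a$ and all $\delta\ge b^4a'/a$, there is $W\subseteq S_{a'}$ with $|W|\le b^2|D|/\delta$ such that any two user types that agree on $W$ disagree on fewer than $\delta$ items of $D$.*

**Proof.** The mean of $|S_a|$ is $N/a\ge1/2$. By Chernoff's bound, (a) fails with probability at most $b2^{-6b}$.

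For (b), fix $a<a'$, put $\gamma=a'/a$, and condition on $S_a$. Then $S_{a'}$ contains each item of $S_a$ independently with probability $1/\gamma$. Let $\mathcal F$ be the family of disagreement sets, within $S_a$, of pairs of user types. We have $|\mathcal F|\le2^{2b}$.

Given a sequence of $s$ members of $\mathcal F$ and a threshold in $[s]$, call the set of items lying in at least that many of them an *$s$-heavy set*. The probability that $S_{a'}$ misses some $s$-heavy set of size at least $8bs\gamma$, for some $s$, is at most
$$\sum_{s\ge1}s\,2^{2bs}e^{-8bs}\le2^{-4b}.$$
We exclude this event for each of the at most $b^2$ pairs $(a,a')$.

If $|D|<\delta$, take $W=\emptyset$. Otherwise, let $\mathcal F'\subseteq\mathcal F$ be any nonempty family whose members each meet $D$ in at least $\delta$ items. Let $p(j)$ be the fraction of its members that contain $j$. We claim that some $j\in S_{a'}$ has $p(j)\ge\delta/(8|D|)$.

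The items of $D$ with $p(j)\ge\delta/(2|D|)$ contribute at least $\delta/2$ to $\sum_{j\in D}p(j)$. Their values lie in at most $b$ intervals $[\alpha,2\alpha)$ with $\delta/(2|D|)\le\alpha\le1$. So for one such $\alpha$, at least $\delta/(4b\alpha)$ items have $p(j)\ge\alpha$.

Draw $s=\lceil16b/\alpha\rceil$ independent uniform members of $\mathcal F'$, and use the threshold $\lceil\alpha s/2\rceil$. By Chernoff's bound, an item with $p(j)\ge\alpha$ falls below the threshold with probability at most $e^{-b}$. An item with $p(j)<\alpha/4$ reaches it with probability at most $e^{-b}$. Hence some $s$-heavy set contains all items of the first kind and none of the second. Its size is at least
$$\frac{\delta}{4b\alpha}\ge\frac{b^3\gamma}{4\alpha}\ge8bs\gamma .$$
It therefore meets $S_{a'}$, which proves the claim.

Now build $W$ greedily. Apply the claim to the members of $\mathcal F$ that meet $D$ in at least $\delta$ items and do not yet meet $W$. Each new item removes at least a fraction $\delta/(8|D|)$ of them. None remain after $\lceil16b|D|/\delta\rceil\le b^2|D|/\delta$ steps. ∎

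Failure of Lemma 8 contributes at most $MN2^{-b}\le1$ to the expected regret. **From now on we fix anchors that satisfy it, and expectations are conditional on them.**

Let $\Delta_a$ be the number of perturbed entries in the columns $S_a$, and put $\bar\Delta=\Delta+\sum_{1<a\le\bar N}a\Delta_a$, the sum being over dyadic $a$. The unconditional mean of $\bar\Delta$ is at most $b\Delta$. It thus suffices to prove Theorem 5 with $\bar\Delta$ in place of $\Delta$.

#### A sieve competes with every expert

Fix a sieve of capacity $K$. For an expert $e$, define two sums over the trials on which it is awake:

- $\mathrm{Cov}(e)$ counts the liked items of $C_t$ that the sieve drops;
- $\mathrm{Miss}(e)$ counts the liked items of $A_t\setminus C_t$.

**Lemma 9.** *For an expert $e$ that may depend on the entire run,*
$$\mathbb E\,\mathrm{Cov}(e)\le8b^2K\,\mathbb E\ln\frac1{\pi_0(e)}+4\theta\,\mathbb E\,\mathrm{Miss}(e).$$

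**Proof.** Put $q=1/(b^2K)$. Given the past and $i_t$, each liked dropped item triggers an update with probability exactly $q$, and these events are disjoint.

First fix $e$. Let $r_t$ be the factor by which its weight changes on trial $t$, and let $c_t,d_t$ be the contributions of that trial to Cov and Miss. If $e$ is awake, an update inside $C_t$ gives $1/r_t\le(1+\theta)/2\le3/4$, and an update outside $C_t$ gives $1/r_t\le1+\theta$. In all other cases $r_t=1$. So the conditional mean of $1/r_t$ is at most $\exp(-qc_t/4+q\theta d_t)$.

Writing $\pi$ for the final weights, it follows that
$$U_e=\frac{\pi_0(e)}{\pi(e)}\exp\big(q\,\mathrm{Cov}(e)/4-q\theta\,\mathrm{Miss}(e)\big)$$
is the final value of a supermartingale that starts at $1$. Hence $\mathbb EU_e\le1$. Since $\pi(e)\le1$, every expert satisfies, on every run,
$$\pi_0(e)^2\exp\big(q\,\mathrm{Cov}(e)/4-q\theta\,\mathrm{Miss}(e)\big)\le\sum_{e'}\pi_0(e')U_{e'}.$$
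The right side has mean at most $1$. Take logarithms and apply Jensen's inequality. ∎

#### A short expert exists

Call trial $t$ *$a'$-exact* if the items of $S_{a'}$ that $i_t$ has been seen to like are precisely its model likes in $S_{a'}$. Exactness passes to larger $a'$, and every trial is $2\bar N$-exact.

Fix a sieve of capacity $K$ in chain $g$ of block $a$ of epoch $m$. Put $n=|S_a|$ and $O_t=A_t(u_{i_t})$. Let $a_0=2a$ in an anchor block and $a_0=m$ in the main block. Thus $S_{a_0}$ is the anchor set of the preceding block, and is empty if there is none.

**Lemma 10.** *For every run there is an expert $e$ with the following properties.*

1. *$K(1+|e|)/g$ is $\tilde O(\min\{\mu\tau n,n^2\})$ in an anchor block, and $\tilde O(\min\{\tau N,N^2/m\})$ in the main block.*
2. *It is awake on every $a_0$-exact trial with $|O_t|<2g$.*
3. *On an awake $a_0$-exact trial, $|O_t\setminus C_t|$ is zero in an anchor block, and less than $g/b^2$ in the main block.*
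4. *On an awake $a'$-exact trial, where $a_0\le a'\le2\bar N$, we have $|O_t\setminus C_t|\le2b^5g\,a'/a_0$.*

**Proof.** All item types listed below are true types. Put
$$h_0=b^5g,\qquad\varphi=\frac{2\tau n}{\kappa}=\frac{8b^{10}\mu\tau n}{K}.$$
Since $K_g\le K<2n$, we have $\varphi\ge1$, $h_0\le\bar N$ and $4h_0\le\kappa\le\theta K/8$.

*Step 1: blind sketches.* We define nested sets $D_h$ for dyadic $h\ge h_0$. Put $D_h=S_a$ for $h>\bar N$. Given the sets of larger index, let
$$G_h=\{t:|O_t\cap D_{h'}|<h'\text{ for all dyadic }h'>h\}.$$
For $h=\bar N,\bar N/2,\dots,h_0$, apply Lemma 7(b) to $G_h$, with $w_t=u_{i_t}$ and $k=\kappa/2$. This gives $F_h$ and $B_h$. Put $D_h=D_{2h}\cap B_h$, and include the resulting blind sketch $\sigma_h$, with $Q=\emptyset$.

Each trial of $F_h$ has fewer than $2h$ model likes in $A_t\cap D_{2h}$. Therefore
$$|F_h|\le\varphi,\qquad|D_h|\le2h\varphi .$$

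Let $t\in G_h$ and $h\le h'\le\bar N$. Then $t\in G_{h'}$. So $P_t^{\sigma_{h'}}(u_{i_t})$ has size at most $\kappa$ and contains $O_t\cap(D_{2h'}\setminus D_{h'})$. Consequently,
$$t\in G_h\quad\Longrightarrow\quad O_t\setminus C_t\subseteq O_t\cap D_h\quad\text{and}\quad|O_t\cap D_h|<2h.\tag{3}$$

*Step 2: tests.* Write $h(a')=h_0a'/a_0$. We include one test for each dyadic pair $(a',h)$ with $a_0\le a'\le\bar N$ and $h(a')<h\le\bar N$. In both kinds of block, $h/8\ge b^4a'/a$. Take the decoder set $W\subseteq S_{a'}$ from Lemma 8(b), with $D=D_h$ and $\delta=h/8$. Then $|W|\le16b^2\varphi$.

Choose $W'$ by including each item of $D_h$ independently with probability $b^2/h$. There are at most $2^b$ pairs $(t,u)$. For each pair, Chernoff's bound shows that the implications
$$|A_t(u)\cap D_h|\le h/4\ \Longrightarrow\ |A_t(u)\cap W'|\le b^2/2,$$
$$|A_t(u)\cap D_h|\ge3h/4\ \Longrightarrow\ |A_t(u)\cap W'|>b^2/2$$
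fail with probability at most $e^{-b^2/24}$. By a union bound and Markov's inequality, we can fix $W'$ with $|W'|\le4b^2\varphi$ for which all these implications hold.

On an $a'$-exact trial, $\hat u_t$ agrees with $u_{i_t}$ on $W$. Thus $|A_t(\hat u_t)\cap D_h|$ and $|O_t\cap D_h|$ differ by less than $h/8$. If $|O_t|<2g$, the former is less than $2g+h/8\le h/4$, so the test does not fire. An $a_0$-exact trial is $a'$-exact for every test, and property 2 follows.

Conversely, if this test does not fire on an $a'$-exact trial, then $|O_t\cap D_h|<3h/4+h/8<h$. Hence
$$t\text{ awake and }a'\text{-exact}\quad\Longrightarrow\quad t\in G_{h(a')}.\tag{4}$$
For $a'=2\bar N$, (4) holds without any test, since $h(a')\ge b^5\bar N/a>n$. Together, (3) and (4) give property 4. The lists used so far have total length $\tilde O(\varphi)$.

*Step 3: completing the expert in an anchor block.* Use $Q=D_{h_0}$ in the sketch $\sigma_{h_0}$. For $t\in G_{h_0}$, Lemma 7(b) shows that $P_t^{\sigma_{h_0}}(u_{i_t})$ has size at most $\kappa/2+2h_0\le\kappa$ and contains all of $O_t\cap D_{2h_0}$. So (3) remains valid, and $O_t\subseteq C_t$ on $G_{h_0}$. By (4), property 3 holds. Now $1+|e|=\tilde O(g\varphi)$, and therefore $K(1+|e|)/g=\tilde O(\mu\tau n)$.

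*Step 4: completing the expert in the main block.* Here we cannot afford to list $D_{h_0}$, so we add an informed sketch instead. Take its decoder set $W\subseteq S_m$ from Lemma 8(b), with $D=D_{h_0}$ and $\delta=g/b^2$. This is allowed because $g\ge b^6m$, and it gives $|W|=\tilde O(\varphi)$.

Let $G$ be the set of awake $m$-exact trials. By (4), $G\subseteq G_{h_0}$. For $t\in G$ we therefore have
$$|A_t(\hat u_t)\cap D_{h_0}|<2h_0+\delta\le3h_0 .$$
Apply Lemma 7(b) to $G$, with $w_t=\hat u_t$ and $k=\theta K/8$, and take $Q=B\cap D_{h_0}$. Then
$$|F|\le\frac{8\tau N}{\theta K},\qquad|Q|\le3h_0|F| .$$
For $t\in G$, the set $P^\sigma_t(\hat u_t)$ has size at most $\theta K/8+3h_0\le\theta K/4$, so it is part of $C_t$. It contains $A_t(\hat u_t)\cap D_{h_0}$. By (3), every item of $O_t\setminus C_t$ is then an item of $D_{h_0}$ on which $\hat u_t$ and $u_{i_t}$ disagree. There are fewer than $\delta$ such items, which is property 3.

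Here $1+|e|=\tilde O(\varphi+g\tau N/K)$. Since $g\ge\mu$, we obtain $K(1+|e|)/g=\tilde O(\tau N)$.

*Step 5: the other size bound.* Alternatively, put $D_h=S_a$ for every $h$, and define $G_h$ and the tests as before. Each test lists at most $2n$ items. Use a single blind sketch, with $Q=S_a$.

Property 2 and (4) hold by the same argument. Now $t\in G_h$ implies $|O_t|<2h$, which gives property 4. On $G_{h_0}$, the set $P^\sigma_t(u_{i_t})=O_t$ has size at most $\kappa$, which gives property 3. This expert has $|e|=O(b^2n)$, so $K(1+|e|)/g=\tilde O(n^2/g)$. The shorter of the two experts satisfies property 1. ∎

#### Counting the survivors

Fix an epoch label $m\le N$ and put $\Gamma_m=\min\{\tau N,N^2/m\}$.

**Lost users.** A user is *lost at $a$* if $a$ is the first anchor block of this epoch that it completes unfrozen while having, in $S_a$, a perturbed entry or an unrecommended model like. Let $\ell_a$ count these users, and put $\Lambda=\sum_aa\,\ell_a$.

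Consider a live trial. If its user was not lost at an earlier block of the epoch, the trial is $a_0$-exact. If its user was lost at an earlier block $a'$, the trial is $2a'$-exact.

**Promising trials.** A live trial is *promising* if some chain $g$ has at least $g/2$ liked finalists. Such a trial freezes its user with probability at least
$$\frac{g/2}{b^2K_g}\cdot\frac{b^2\nu}{m}=\frac{b^2}{m}.$$
Call a user *unlucky* in a block if it has at least $m/2$ promising trials there and is not frozen. The expected number of unlucky users in a block is at most $Me^{-b^2/2}\le1/\bar N$.

**Failures.** A live trial in block $a$ is *regular* if its user was not lost at an earlier block and satisfies the appropriate condition below.

- In an anchor block, the user has no perturbed entry in $S_a$, and at least one unrecommended model like in $S_a$.
- In the main block, the user has fewer than $m$ perturbed entries, and at least $\rho m$ unrecommended model likes.

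Let $\mathrm{Fail}_a$ count the regular trials of block $a$ that are not promising.

Consider one such trial. Let $g$ be the dyadic number for which the user has between $g$ and $2g-1$ unrecommended model likes in $S_a$. The block has a chain $g$. Give each of its sieves the expert of Lemma 10. All these experts are awake, by property 2. Among the user's model likes that enter the chain:

- at most $g/8$ are actually disliked, by regularity;
- fewer than $g/2$ are liked finalists;
- at most $b\cdot g/b^2\le g/8$ are dropped by a sieve while outside the container of its expert, by property 3.

So at least $g/4$ of them are counted in Cov for some sieve of the chain. It follows that $\mathrm{Fail}_a\le\sum(4/g)\,\mathrm{Cov}(e)$, where the sum is over the at most $b^2$ sieves of the block. Lemma 9 now gives
$$\mathbb E\,\mathrm{Fail}_a\le\sum_{\text{sieves}}\left(\frac{32b^2K}{g}\,\mathbb E\ln\frac1{\pi_0(e)}+16\theta\,\frac{\mathbb E\,\mathrm{Miss}(e)}{g}\right).\tag{5}$$
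Every item counted in Miss is either a perturbed entry or an element of $O_t\setminus C_t$. Also, each user has at most $m$ trials in the block.

**Anchor blocks.** Property 3 covers users who were not lost earlier, and property 4 covers the others. They give
$$\frac{\mathrm{Miss}(e)}g\le m\Delta_a+m\sum_{a'>a}\ell_{a'}\,\frac{2b^5a'}{a}\le\frac ma\big(\bar\Delta+2b^5\Lambda\big).$$
A user lost at $a$ either has a perturbed entry in $S_a$, or has $m$ regular trials in the block. In the second case it is unlucky or contributes at least $m/2$ to $\mathrm{Fail}_a$. Therefore
$$a\,\mathbb E\ell_a\le\bar\Delta+1+\frac{2a}m\,\mathbb E\,\mathrm{Fail}_a .$$
Since $n\le12bN/a$ and $m\ge\mu$, we have $(a/m)\min\{\mu\tau n,n^2\}=\tilde O(\Gamma_m)$. Substituting (5), property 1 and $\theta=b^{-9}$ yields
$$a\,\mathbb E\ell_a\le\tilde O(\Gamma_m+\bar\Delta)+64b^{-2}\,\mathbb E\Lambda .$$
Sum over the at most $b$ anchor blocks. As $\Lambda$ is bounded and $64/b\le1/2$, we conclude that
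$$\mathbb E\Lambda=\tilde O(\Gamma_m+\bar\Delta).\tag{6}$$

**The main block.** Consider a user $i$ that is not lost. By property 3 and $g\ge\rho m$, each of its awake trials satisfies
$$|O_t\setminus C_t|/g\le\min\{1,\ |O_t|/(\rho m)\}.$$
The sum over its trials in the block is at most $s_i$. This is immediate if $m\le s_i$. If $m>s_i$, the user completed epoch $s_i$ without surviving it, so $|O_t|<\rho s_i$.

Using property 4 for the lost users, and $m\le g$ for the perturbed entries, we obtain
$$\mathrm{Miss}(e)/g\le\Delta+4b^5\Lambda+\Psi .$$
By (5), (6) and property 1,
$$\mathbb E\,\mathrm{Fail}_1\le\tilde O(\Gamma_m+\bar\Delta)+16b^{-7}\,\mathbb E\Psi .$$

Let $H_m$ count the reports made in epochs with label $m$. Every survivor of epoch $m$ belongs to one of four groups.

- It was frozen during the epoch. The expected number of such users is $b^2\nu\,\mathbb EH_m/m$.
- It was lost. There are at most $\Lambda/m$ such users, since anchor blocks have $a\ge m$.
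- It has at least $m$ perturbed entries. There are at most $\Delta/m$ such users.
- It was never frozen and has $m$ regular trials in the main block. Then it is unlucky or contributes at least $m/2$ to $\mathrm{Fail}_1$.

Adding these bounds gives
$$m\,\mathbb EM_m\le b^2\nu\,\mathbb EH_m+\tilde O(\Gamma_m+\bar\Delta)+32b^{-7}\,\mathbb E\Psi .\tag{7}$$
Trivially, $mM_m\le mM$. So in (7) we may replace $\Gamma_m$ by
$$\min\{mM,\ \tau N,\ N^2/m\}\le N\min\{\tau,\sqrt M\}.$$

**Conclusion.** In expectation, chain $g$ of block $a$ of epoch $m$ reports at most
$$\frac{m\Delta_a}{b^2K_g}=\frac{2m\Delta_a}{\nu g}\le\frac{2\bar\Delta}{\nu}$$
perturbed entries. The inequality uses $m\le a$ in an anchor block and $m\le g$ in the main block. There are at most $b^3$ chains in all, so $\nu\,\mathbb EH'\le2b^3\bar\Delta$. Lemma 3 then gives
$$\mathbb E[X+\nu H]=\tilde O\big(\mu(M+N)+\bar\Delta\big).$$
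Sum (7) over the at most $b$ labels $m\le N$, and use (2) with $m_0=\tilde O(\mu)$:
$$\mathbb E\Psi\le\tilde O\big(\mu(M+N)+N\min\{\tau,\sqrt M\}+\bar\Delta\big)+32b^{-6}\,\mathbb E\Psi .$$
Since $\Psi$ is bounded, the last term can be absorbed into the left side. The theorem follows from $R\le X+\Delta+\rho\Psi$. ∎

### A.2 Proof of Theorem 6

For each of the three terms of $\Phi$, we give a distribution on instances that forces regret of that order. It suffices to consider deterministic algorithms. Users are served one after another. The first construction follows Pasteris et al. (2023). The second extends their other construction from identities to triangles.

**The user term.** Let $k=\min\{\mu,\lfloor\sqrt N\rfloor\}\ge2$ and take an identity of order $k$. Divide the items among $y_1,\dots,y_k$, with at least $k$ items of each type. Each user has an independent uniform type among $x_1,\dots,x_k$ and arrives $\lfloor k/2\rfloor$ times. The oracle makes no mistakes.

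Condition on the past before a given user arrives. The items that this user would be shown if it disliked all of them have at most $k/2$ types. So with probability at least $1/2$ the user receives no liked item. The expected regret is at least $M\lfloor k/2\rfloor/2$.

**The item term.** If $N<\max\{32,\sqrt M\}$, this term is $O(M)$ and is covered by the user term. Otherwise let $k=\min\{\tau,\lfloor\sqrt M\rfloor\}$, so that $2\le k\le N$, and take a triangle of order $k$.

Partition the items uniformly at random into $k$ groups. The first $k-1$ groups have size $\beta=\lfloor N/k\rfloor$, and the last holds the remaining items. Group $c$ has type $y_c$. In phase $c=1,\dots,\lfloor k/2\rfloor$, present $k$ new users of type $x_c$. This needs at most $M$ users. Each arrives once for every item it likes, a number that does not depend on the partition. Its regret then equals both its number of mistakes and its number of missed likes.

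Before phase $c$, reveal groups $1,\dots,c-1$. The other $n'\ge\max\{N/2,2\beta\}$ items are *fresh*. All earlier users dislike all fresh items. So group $c$ is still a uniformly random subset of the fresh items, and its members are the only fresh items liked in this phase.

Put $q=\lfloor n'/8\rfloor\ge N/32$. List the first $q$ distinct fresh items recommended in the phase, padding with other fresh items in a fixed order if necessary. Let $J$ be the number of listed items in group $c$. This is sampling without replacement, so
$$\mathbb EJ=q\beta/n'\le\min\{\beta/8,\ q/2\}.$$
By Markov's inequality, both $J<\beta/2$ and $J<3q/4$ hold with probability at least $1/12$. On this event there are two cases.

- If at least $q$ distinct fresh items were recommended, there were at least $q/4$ mistakes.
- Otherwise each of the $k$ users missed at least $\beta/2$ liked items.

In either case the phase has regret at least $N/128$. Summing over the phases gives expected regret $\Omega(kN)$.

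**The perturbation term.** Since $\mu\ge2$, the model has a zero entry, so $\mathcal H$ contains the zero matrix. Choose integers $d_i\le N/2$ with sum $\min\{\Delta,M\lfloor N/2\rfloor\}$. Independently for each $i$, flip a uniformly random set of $d_i$ entries of row $i$, and let user $i$ arrive $d_i$ times. The oracle makes no mistakes. By symmetry, each recommendation to user $i$ is liked with probability $d_i/N\le1/2$. The expected regret is therefore at least $\frac12\sum_id_i=\Omega(\Delta)$.

The largest of the three terms is at least $\Phi/3$, which completes the proof. ∎
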